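# On sparse MTL and timed automata over infinite words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brihaye, Estiévenart and Geeraerts translate every MITL formula into a Büchi timed automaton whose number of clocks is governed by the ratios $\inf(I)/|I|$ of its intervals. We extend this theorem beyond MITL and sharpen the bound. We work, as they do, with non-strict future modalities over infinite timed words. With every MTL formula $\varphi$ we associate an explicit quantity $K(\varphi)\in[1,\infty]$. If $K(\varphi)$ is finite, then $\varphi$ has a Büchi timed automaton with $O(n6^hK(\varphi))$ clocks, where $n$ is the number of modalities and $h$ is their nesting depth. Conversely, once the subformulas of $\varphi$ are guarded by fresh propositions, every timed automaton without silent transitions needs $\lfloor K(\varphi)/4^h\rfloor$ clocks, and none exists if $K(\varphi)=\infty$. The formulas with finite $K$, which we call *sparse*, thus form the largest fragment of MTL that translates into such automata and is closed under adding propositional conjuncts and disjuncts. They can impose infinitely many punctual constraints, and their satisfiability problem is in ExpSpace.

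## 1 Introduction

A standard way to check a system against a temporal formula is to compile the negation of the formula into a Büchi automaton, and to search its product with the system for an accepting run. For real-time systems the target is a *timed automaton* [AD94], and the cost of the search depends above all on its number of clocks. The logic MTL [K90] admits no such compilation: its satisfiability problem over infinite words is undecidable [OW06]. Its fragment MITL, which forbids singular intervals, does admit one [AFH96].

Brihaye, Estiévenart and Geeraerts [BEG13, BEG14] obtain a translation of MITL from the one-clock alternating automata of Ouaknine and Worrell [OW07], by grouping clock copies into intervals. The main theorem of [BEG14] shows that a bounded number of groups preserves the language over infinite words. It yields a Büchi timed automaton with
$$M(\varphi)\le |\varphi|\cdot\max_I\max\Big(4\Big\lceil\tfrac{\inf I}{|I|}\Big\rceil+2,\ 2\Big\lceil\tfrac{\sup I}{|I|}\Big\rceil+2\Big)$$
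clocks, where $|\varphi|$ counts modalities. Later work has produced compositional constructions, fewer locations and simpler decision procedures [BGHM17, AGGS24, HKMMP26a, BSV26]. The clock bounds there still grow with $\inf(I)/|I|$.

Singular intervals have recently been admitted in places where they need to be checked only once. This is the case in one-sided MTL [BSV25], at the outermost level of a formula in Tempora [ACGGS26], and in the existentially punctual formulas of MightyPPL [HKMMP26b]. None of these fragments allows a punctual modality below $\Box$. Flat MTL [BMOW07, BMOW08] allows one below a bounded $\Box$, but it defines languages that no timed automaton accepts.

In this paper we show that the cost of a modality is determined by its interval *together with the modalities above it*. Consider
$$\Box\big(p\Rightarrow\Diamond_{[1,5]}(q\wedge\Diamond_{[3,3]}r)\big).$$
However frequent the $p$'s are, a few $q$'s per time unit serve them all. The punctual constraint therefore has to be checked infinitely often, but only at a bounded rate.

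In Section 3 we turn this observation into a quantity $K(\varphi)$, read off the syntax tree, and state our main theorem. It improves on [BEG14] in three ways.

- It applies to every formula with $K(\varphi)<\infty$. This class contains MITL and the existentially punctual formulas of our syntax, and is strictly more expressive than both.
- For MITL, $K(\varphi)$ never exceeds $\max(1,\max_I \inf(I)/|I|)$, and it can stay constant while this ratio grows.
- It has a converse for every nesting of modalities and every choice of intervals. For the guarded version of any formula, $K(\varphi)$ gives the least number of clocks, up to factors that do not depend on the time constants.

Section 4 proves the upper bound and Section 5 the lower bound. Section 6 draws the consequences for maximality, model-checking and expressiveness. The factors between our two bounds are exponential in the nesting depth. On worst-case MITL formulas our bound has the same order as $M(\varphi)$, with a larger constant. We do not treat the strict, past and Pnueli modalities of [HKMMP26b].

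Several ingredients come from earlier work. That a non-singular modality needs few witnesses goes back to [AFH96]. Tracking a group of obligations with two clocks is the interval semantics of [BEG13, BEG14]. We use it directly, without alternating automata or approximation functions, in one tester per modality as in [MNP06, BGHM17]. Moving an event that no clock has recorded is a classical argument for timed automata [AD94]. Our contribution is the analysis of how the density of obligations propagates through a formula at all time scales, and the proof that this analysis is tight in the sense above.

## 2 Preliminaries

**Basic notions.** A *timed word* is an infinite sequence $\theta=(\sigma_1,\tau_1)(\sigma_2,\tau_2)\dots$ of *events*. Each $\sigma_i$ is a subset of a finite set of propositions, and the *dates* satisfy $0\le\tau_1\le\tau_2\le\cdots$. The word is *Zeno* if its dates are bounded. As in [BEG14], Zeno words are allowed. For positions $i\le j$ we let $[i,j)=\{i,\dots,j-1\}$. For a set $P$ of positions, $\tau(P)$ is the set of its dates.

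A set of reals is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. It is *strictly* $\varepsilon$-separated if these distances exceed $\varepsilon$.

**Metric Temporal Logic.** Formulas are in negative normal form:
$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond_I\varphi\mid\Box_I\varphi\mid\varphi\,U_I\,\varphi\mid\varphi\,\tilde U_I\,\varphi .$$
Here $I$ is a non-empty interval with endpoints in $\mathbb N\cup\{\infty\}$, omitted when it is $[0,\infty)$. MITL is the fragment without singular intervals. An interval $[a,a]$ with $a\ge1$ is *punctual*. By a *subformula* we always mean a node of the syntax tree, and a *modality* is a node labelled by a temporal operator.

Given $\theta$ and sets $Q_1,Q_2$ of positions, we define
$$Q_1\,U_I\,Q_2=\{i\mid\exists j\ge i:\ \tau_j-\tau_i\in I,\ [i,j)\subseteq Q_1\text{ and }j\in Q_2\},$$
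$$Q_1\,\tilde U_I\,Q_2=\{i\mid\forall j\ge i:\ \text{if }\tau_j-\tau_i\in I\text{ and }[i,j)\cap Q_1=\emptyset\text{ then }j\in Q_2\}.$$
A position $j$ as in the first line is a *witness* for $i$. The operator $\Diamond_I$ is $U_I$ with $Q_1$ the set of all positions, and $\Box_I$ is $\tilde U_I$ with $Q_1=\emptyset$. These monotone operators define inductively the set $\mathrm{Sat}(\psi)$ of positions where $\psi$ holds. We write $\theta\models\varphi$ if $1\in\mathrm{Sat}(\varphi)$, and $[\![\varphi]\!]$ for the set of such words.

**Timed automata.** A *timed automaton* (TA) is a nondeterministic Büchi timed automaton [AD94], which takes exactly one transition per event. The automata we build use only guards $x\bowtie k$ with $k\in\mathbb N$. Our lower bound also holds when guards may use rational constants and differences of clocks.

## 3 Sparse MTL: a class of formulas for timed automata

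We fix a formula $\varphi$ with $n\ge1$ modalities, and let $h$ be the largest number of modalities on a branch. Let $c$ be the maximum of $1$ and of the finite endpoints occurring in $\varphi$. When a modality with interval $I$ is under discussion, we write
$$a=\inf I,\qquad d=\min(|I|,c).$$

**Steps and profiles.** A *step* is an edge from a modality to one of its arguments $\chi$. It has a kind and a *scale* $s\in\{0,\dots,c\}$:

| modality | kind of the step to $\chi$ | scale $s$ |
|---|---|---|
| $\Diamond_I\chi$ | existential | $d$ |
| $\chi'\,U_I\,\chi$ | existential | $\min(a,d)$ |
| $\chi\,\tilde U_I\,\chi'$ | existential | $a$ |
| $\Box_I\chi$ and $\chi'\,\tilde U_I\,\chi$ | universal | $d$ |
| $\chi\,U_I\,\chi'$ | universal | $\min(\sup I,c)$ |

Intuitively, an existential step lets obligations closer than $s$ share their witnesses. A universal step spreads each obligation over a period of length $s$.

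The *profile* $G_\psi:[0,c]\to[0,1]$ of a subformula $\psi$ is defined from the root down. The profile $G_\varphi$ is constantly $1$. Boolean connectives and steps of scale $0$ leave the profile unchanged. For a step of scale $s>0$ from $\psi$ to $\chi$,
$$G_\chi(x)=\begin{cases}G_\psi(\max(x,s))&\text{if the step is existential,}\\ G_\psi(\max(x,s))\cdot\min(1,x/s)&\text{if it is universal.}\end{cases}$$

For $0\le\varepsilon\le L\le c$ with $L>0$, let $\Gamma_\psi(\varepsilon,L)=G_\psi(L)/G_\psi(\varepsilon)$, with value $\infty$ if $G_\psi(\varepsilon)=0$. This ratio will estimate the number of $\varepsilon$-separated dates at which $\psi$ must be checked within $L$ time units.

Consider a step of scale $s$ from $\psi$ to $\chi$, and let $\varepsilon'=\max(\varepsilon,s)$ and $L'=\max(L,s)$. If the step is existential or $s=0$, then
$$\Gamma_\chi(\varepsilon,L)=\Gamma_\psi(\varepsilon',L').\tag{1}$$
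If it is universal and $s,\varepsilon>0$, then
$$\Gamma_\chi(\varepsilon,L)=r\cdot\Gamma_\psi(\varepsilon',L'),\qquad\text{where } r=\frac{\min(s,L)}{\min(s,\varepsilon)}\ge1.\tag{2}$$

**Definition 1.** The *cost* of a modality $\psi$ is $\kappa(\psi)=\Gamma_\psi(d,a)$ if $d<a$, and $\kappa(\psi)=1$ otherwise. We let $K(\varphi)$ be the largest cost of a modality of $\varphi$. The formula $\varphi$ is *sparse* if $K(\varphi)<\infty$.

**Proposition 2.** *A modality with a non-singular interval has cost at most $\max(1,a/d)$. A punctual modality has infinite cost if there is a step of positive scale above it and the closest such step is universal. Otherwise its cost is at most $a$. In particular, every MITL formula is sparse, and $K(\varphi)\le c$ for every sparse $\varphi$.*

*Proof.* By induction, each profile $G$ is continuous and non-decreasing, $G(c)=1$, and $G(x)/x$ is non-increasing on $(0,c]$. Hence $1\le\Gamma(\varepsilon,L)\le L/\varepsilon$ for $\varepsilon>0$.

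Since scales are integers, $G$ is proportional to $x$ on $[0,1]$ when the closest step of positive scale is universal, and constant on $[0,1]$ otherwise. In the first case $\Gamma(0,a)=\infty$. In the second case $\Gamma(0,a)=\Gamma(1,a)\le a$. ∎

**Example 3.** The formula of the introduction has $K=1$, while $\Box(p\Rightarrow\Diamond_{[1,1]}q)$ has $K=\infty$. For $k\ge1$, the MITL formula
$$\Box\big(p\Rightarrow\Diamond_{[0,k]}(q\wedge\Diamond_{[k,k+1]}r)\big)$$
has $K=1$, whereas the bound of [BEG14] grows linearly with $k$. Several scales can interact: the formula $\Box\,\Diamond_{[0,k^2]}\Box_{[0,k]}\Diamond_{[0,1]}\Diamond_{[k^3,k^3]}p$ has $K=k^2$.

**Guarded formulas.** No lower bound in terms of $K$ can hold for every individual formula, because a subformula may be redundant. For instance, $\Diamond((\Diamond_{[1,1]}p)\,U\,q)$ is not sparse, yet it is equivalent to $\Diamond q$. We remove such redundancies as follows. For each subformula $\chi$, take two fresh propositions $\alpha_\chi,\beta_\chi$ and let
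$$\widehat\chi=(\chi^\circ\wedge\alpha_\chi)\vee\beta_\chi ,$$
where $\chi^\circ$ is $\chi$ with each immediate argument $\chi'$ replaced by $\widehat{\chi'}$. We call $\widehat\varphi$ the *guarded version* of $\varphi$. It has the same $n$, $h$ and $K$ as $\varphi$.

For a modality $\psi$ of a sparse formula, let
$$m(\psi)=\big\lfloor\min\big(6^h\kappa(\psi),\ 1+a/d\big)\big\rfloor,$$
where the second term is omitted if $d=0$.

**Theorem 4.** *Let $\varphi$ be an MTL formula with $n\ge1$ modalities and nesting depth $h$.*

1. *If $\varphi$ is sparse, one can construct a TA accepting $[\![\varphi]\!]$ with at most*
$$1+8\sum_\psi m(\psi)\ \le\ 1+8n\,6^hK(\varphi)$$
*clocks, where the sum ranges over the modalities of $\varphi$.*
2. *Every TA accepting $[\![\widehat\varphi]\!]$ has at least $\lfloor K(\varphi)/4^h\rfloor$ clocks. If $\varphi$ is not sparse, no TA accepts $[\![\widehat\varphi]\!]$.*

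## 4 From sparse formulas to Büchi timed automata

In this section we prove the first part of Theorem 4. We first select few witnesses for each modality, then bound the density of the resulting obligations, and finally check these obligations with clocks.

**Selecting witnesses.** Fix a timed word. A set of positions is *tame* if it is finite or the word is not Zeno.

**Lemma 5.** *Let $(J_i)_{i\in P}$ be non-empty sets of positions, where $P$ is finite or every $J_i$ is finite. There is a set $W\subseteq\bigcup_iJ_i$ that meets every $J_i$, and in which every $w$ has an* owner, *that is, an $i\in P$ with $J_i\cap W=\{w\}$.*

*Proof.* If $P$ is finite, take a finite set meeting every $J_i$ and minimal for inclusion.

Otherwise, go through $\bigcup_iJ_i$ in increasing order, and delete an element whenever the remaining set still meets every $J_i$. The limit $W$ meets every $J_i$ because $J_i$ is finite. An element is kept only if it is the sole remaining element of some $J_i$, and this $i$ is an owner. ∎

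We say that $W$ is an *$s$-selection* from $P$ if, for some $u\ge0$:

- **(S1)** for all $w<w'$ in $W$, there is $i\in P$ with $\tau_w\le\tau_i+u\le\tau_{w'}$;
- **(S2)** for all $w<w'<w''$ in $W$, we have $\tau_{w''}-\tau_w\ge s$.

**Lemma 6.** *Let $P\subseteq Q_1\,U_I\,Q_2$ be tame. There are $W\subseteq Q_2$ and a map $f:P\to W$, with $f(i)$ a witness for $i$, such that:*

- *(a) if $w\in W$ and $w<f(i)$, then $\tau_w\le\tau_i+a$;*
- *(b) if $w<w'<w''$ are in $W$ and $[w',w'')\subseteq Q_1$, then $\tau_{w''}-\tau_w\ge d$;*
- *(c) $W$ is a $\min(a,d)$-selection from $P$, and a $d$-selection if $Q_1$ contains all positions;*
- *(d) if $a\ge1$, distinct elements of $W$ have distinct dates.*

*Proof.* Let $J_i$ be the set of witnesses for $i$ that occur at most $c$ time units after the first one. As $P$ is tame, Lemma 5 gives a set $W$. We let $f(i)=\min(J_i\cap W)$.

(a) This is clear if $w<i$. Otherwise $[i,w)\subseteq Q_1$ and $\tau_w\le\tau_{f(i)}$. If $\tau_w-\tau_i$ exceeded $a$, it would belong to $I$. Then $w$ would belong to $J_i$, contrary to the choice of $f(i)$.

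(b) Let $i$ own $w'$. Then $\tau_w\le\tau_i+a$ by (a). Moreover $[i,w'')\subseteq Q_1$ and $w''\notin J_i$. So either $\tau_{w''}-\tau_i$ lies above $I$, or $w''$ occurs more than $c$ time units after the first witness for $i$. In both cases $\tau_{w''}\ge\tau_i+a+d$.

(c) Condition (S1) holds with $u=a$, by (a) applied to an owner of $w'$. For (S2), use (b) if $[w',w'')\subseteq Q_1$. Otherwise an owner of $w''$ lies after $w'$, so $\tau_{w''}\ge\tau_{w'}+a$.

(d) Suppose that $w<w'$ have the same date, and let $i$ own $w'$. Since $a\ge1$, we have $i<w$. Hence $w\in J_i$, a contradiction. ∎

**Lemma 7.** *Let $P\subseteq Q_1\,\tilde U_I\,Q_2$. There is an $a$-selection $W\subseteq Q_1$ from $P$ such that $P\subseteq W\,\tilde U_I\,Q_2$.*

*Proof.* For $i\in P$, let $j_i$ be the least $j\ge i$ with $\tau_j-\tau_i\in I$ and $j\notin Q_2$. Positions $i$ with no such $j$ put no constraint on $W$, and we ignore them. The sets $J_i=Q_1\cap[i,j_i)$ are finite and non-empty. The set $W$ given by Lemma 5 therefore satisfies $P\subseteq W\,\tilde U_I\,Q_2$.

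Let $w<w'$ be in $W$, and let $i$ own $w'$. Then $w<i\le w'$, which gives (S1) with $u=0$. Any $w''>w'$ in $W$ satisfies $w''\ge j_i$, so $\tau_{w''}\ge\tau_i+a\ge\tau_w+a$. ∎

**The density of obligations.** Let $N(P;\varepsilon,L)$ be the supremum of the sizes of the $\varepsilon$-separated subsets of $\tau(P)$ of diameter at most $L$. We say that $P$ is *$C$-thin for $\psi$* if
$$N(P;\varepsilon,L)\le C\cdot\Gamma_\psi(\varepsilon,L)\qquad\text{whenever }0\le\varepsilon\le L\le c\text{ and }L>0.$$

**Lemma 8.** *Consider a step of scale $s$ from $\psi$ to $\chi$. Let $P$ be tame and $C$-thin for $\psi$, with $C\ge1$. A set $P'$ is $6C$-thin for $\chi$ in each of the following cases:*

- *(a) the step is existential and $P'$ is an $s$-selection from $P$;*
- *(b) the step is universal, and either $s=c$ or $\tau(P')\subseteq\tau(P)+[u,u+s]$ for some $u$.*

*Proof.* Let $Y\subseteq\tau(P')$ be finite, $\varepsilon$-separated and of diameter at most $L$. Let $\varepsilon'$, $L'$ and $r$ be as in (1) and (2).

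(a) Keep the first, third, fifth, … points of $Y$. The resulting set $Y'$ is $\varepsilon'$-separated by (S2), and $|Y|\le2|Y'|$. If $s>L$, then $|Y'|\le1$ and we are done.

Otherwise $L'=L$. Group the points of $Y'$ into disjoint pairs of neighbours, leaving out at most one point. By (S1), each pair encloses a point of $\tau(P)+u$. These points are distinct, $\varepsilon'$-separated and of diameter at most $L$. By (1),
$$|Y'|\le2N(P;\varepsilon',L)+1\le3C\,\Gamma_\chi(\varepsilon,L).$$

(b) The case $s=0$ is immediate. If $s>0$ and $\varepsilon=0$, the bound is infinite. So assume $s,\varepsilon>0$. If $s=c$, then $\Gamma_\chi(\varepsilon,L)=L/\varepsilon$, and $|Y|\le1+L/\varepsilon$ suffices.

Otherwise, the points of $Y$ arise from dates of $P$ in a window of length $L+s\le2L'$. Split this window into two windows of length at most $L'$. In each, cover the dates of $P$ greedily from the left by intervals $[t,t+\varepsilon')$ with $t\in\tau(P)$. This takes at most $N(P;\varepsilon',L')$ intervals per window.

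Hence $Y$ is covered by at most $2C\,\Gamma_\psi(\varepsilon',L')$ intervals of length $\varepsilon'+s\le2\varepsilon'$. Each contains at most $1+\min(2\varepsilon',L)/\varepsilon\le3r$ points of $Y$. We conclude by (2). ∎

A *certificate* for $\varphi$ on $\theta$ assigns a set $P_\psi$ of positions to each subformula $\psi$, so that:

- $1\in P_\varphi$;
- $P_\psi\subseteq\mathrm{Sat}(\psi)$ for every leaf $\psi$;
- at every other node, $P_\psi$ is included in the set obtained by applying the operator of $\psi$ to the sets of its arguments.

By monotonicity, a word that has a certificate satisfies $\varphi$.

To handle Zeno words, we call *tail* a set $Z$ of positions that is either empty, or of the form $\{i\mid i\ge i_0\}$ with $\tau_i-\tau_{i_0}<1$ for all $i\ge i_0$.

**Proposition 9.** *If $\theta\models\varphi$, then there are a tail $Z$ and a certificate such that every $P_\psi\setminus Z$ is tame and $6^h$-thin for $\psi$.*

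*Proof.* Take a non-empty tail if $\theta$ is Zeno, and $Z=\emptyset$ otherwise. Every set disjoint from $Z$ is then tame.

We define the sets from the root down, starting with $P_\varphi=\{1\}$. We maintain that $P_\psi\subseteq\mathrm{Sat}(\psi)$, and that $P_\psi\setminus Z$ is $6^k$-thin for $\psi$, where $k$ is the number of steps above $\psi$. For an argument $\chi$ of a Boolean node $\psi$, we let $P_\chi=P_\psi\cap\mathrm{Sat}(\chi)$.

Let $\psi$ be a modality and let $P=P_\psi\setminus Z$. Let $Q_1,Q_2$ be the sets where its left and right arguments hold, with $Q_1$ as in Section 2 for $\Diamond_I$ and $\Box_I$. We define $P'_1\subseteq Q_1$ and $P'_2\subseteq Q_2$ as follows.

- For $U_I$ and $\Diamond_I$, apply Lemma 6. Let $P'_1=\bigcup_{i\in P}[i,f(i))$ and $P'_2=W$.
- For $\tilde U_I$ and $\Box_I$, apply Lemma 7. Let $P'_1=W$ and $P'_2=\{j\in Q_2\mid\tau_j\in\tau(P)+I\}$.

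The left argument, if there is one, receives $P'_1\cup(Q_1\cap Z)$. The right or only argument receives $P'_2\cup(Q_2\cap Z)$.

The inclusion required at $\psi$ holds on $P$ by construction. It holds on $P_\psi\cap Z$ because $Z$ is a suffix. Finally, Lemma 8 applies to each argument with the scale given in the table, and yields the required thinness. ∎

**Testers.** A *tester* is a TA with a generalised Büchi condition that reads a timed word marked with three sets $P,Q_1,Q_2$ of positions.

**Lemma 10.** *Let $I$ be an interval of $\varphi$, let $O$ be $U_I$ or $\tilde U_I$, and let $m\ge1$. There is a tester with at most $8m$ clocks such that:*

- *it accepts only if $P\subseteq Q_1\,O\,Q_2$;*
- *it accepts whenever this inclusion holds, provided that either $a=0$, or $P$ is tame and $N(P;d,a)\le m$.*

*Proof.* Both testers store *groups* of positions of $P$ in a fixed number of slots. A slot has a clock $x$, reset when its group is opened, and a clock $y$, reset whenever a position enters the group. Thus $x$ and $y$ are the ages of the oldest and youngest members. The actions listed below for a position form one transition, in which a clock that has just been reset is treated as $0$. The tester blocks if it runs out of slots.

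*The case of $U_I$.* There are $3m+1$ slots. At position $j$, the tester acts as follows.

1. If $j\in P$, it adds $j$ to some group or opens a new group for $j$.
2. If $j\in Q_2$, it may delete any groups with $x\in I$ and $y\in I$.
3. If $j\notin Q_1$, it requires that no group remains.

It accepts if each slot is free infinitely often. In an accepting run every group is eventually deleted. By convexity of $I$, the position where this happens is a witness for all its members.

Conversely, assume the inclusion and choose a witness $f(i)$ for each $i\in P$. Use the sets $f^{-1}(w)$ as groups, and delete $f^{-1}(w)$ at position $w$. This is an accepting run provided that there are enough slots. We count the groups present after action 1 at a position $j$.

If $a=0$, let $f(i)$ be the first witness. When $i\le j\le f(i)$, the position $f(i)$ is the least $k\ge j$ in $Q_2$ such that $0\in I$ or $\tau_k>\tau_i$. It depends only on whether $\tau_i=\tau_j$, so there are at most two groups.

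If $a\ge1$, take $f$ from Lemma 6. Let $w_1<\dots<w_\ell$ be the witnesses of the groups present, so that $j\le w_1$. Let $t_k$ be the date of a member of the $k$-th group that has already been read. By Lemma 6(a),
$$\tau_j\le\tau_{w_{k-1}}\le t_k+a\le\tau_{w_k}\qquad(2\le k\le\ell).$$
Hence $t_2,\dots,t_\ell$ lie in $[\tau_j-a,\tau_j]$, and $t_{k+3}-t_k\ge\tau_{w_{k+2}}-\tau_{w_k}$. The presence of the last group gives $[j,w_\ell)\subseteq Q_1$. By Lemma 6(b) and (d), this difference is at least $d$ and is positive. So $t_2,t_5,t_8,\dots$ are distinct and $d$-separated, and $\ell\le3m+1$.

*The case of $\tilde U_I$.* There are $m+1$ slots, and every infinite run is accepting. At position $j$, the tester acts as follows.

1. It deletes the groups with $y>\sup I$.
2. If $j\in P$, it adds $j$ to the most recent group, provided that there is one and that it has $y=0$ or $y<|I|$. Failing that, it opens a new group for $j$.
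3. If $[y,x]$ meets $I$ for some group, it requires $j\in Q_2$.
4. If $j\in Q_1$, it deletes all groups.

Consecutive members of a group are at distance $0$ or less than $|I|$. So $I$ cannot lie strictly between their ages, and $[y,x]$ meets $I$ exactly when the age of some member is in $I$. At action 3, every stored position $i$ satisfies $[i,j)\cap Q_1=\emptyset$. Every $i\le j$ in $P$ with this property and with age at most $\sup I$ is stored. The tester thus checks exactly the required inclusion, as long as there are enough slots.

If $I$ is unbounded, there is at most one group. Otherwise, after action 2, the values $y$ of the groups are distinct, $d$-separated and in $[0,a+d]$. At most one of them lies in $(a,a+d]$. At most $m$ of them lie in $[0,a]$, by hypothesis if $a\ge1$ and trivially if $a=0$. ∎

*Proof of Theorem 4(1).* The automaton guesses, position by position, a set $Z$ and the sets $P_\psi$. It checks with one clock that $Z$ is a tail. It checks without clocks that $1\in P_\varphi$, as well as the conditions at leaves and Boolean nodes. For each modality $\psi$, it runs the tester of Lemma 10 with $m=m(\psi)$ on the sets of the arguments of $\psi$, as follows.

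- If $a=0$, the tester receives $P=P_\psi$.
- If $a\ge1$, the tester receives $P=P_\psi\setminus Z$. For $U_I$ and $\Diamond_I$, the automaton also requires $P_\psi\cap Z=\emptyset$.

When $a\ge1$, the operators $\tilde U_I$ and $\Box_I$ hold vacuously on $Z$, while $U_I$ and $\Diamond_I$ fail on $Z$. So every accepting run yields a certificate, and every certificate meets the extra requirement.

Conversely, let $\theta\models\varphi$, and take the tail and the certificate of Proposition 9. Let $a\ge1$ and $P=P_\psi\setminus Z$. Then $N(P;d,a)\le6^h\kappa(\psi)$, by thinness if $d\le a$ and trivially if $d>a$. Also $N(P;d,a)\le1+a/d$ when $d>0$. Hence $N(P;d,a)\le m(\psi)$, and all testers accept.

The usual counter turns the generalised Büchi condition into a Büchi condition without new clocks. ∎

If no universal step lies above $\psi$, the set $P_\psi\setminus Z$ built above has at most one element, because distinct selected positions have distinct owners. One may then take $m(\psi)=1$. Existentially punctual modalities therefore cost a constant number of clocks each.

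## 5 A lower bound for every guarded formula

We now prove the second part of Theorem 4. We use the guards to force a given modality to be checked at many unrelated dates, and then show that each of these dates needs its own clock.

**Scenarios.** An event sets a subformula $\chi$ to *true* if it carries $\beta_\chi$, to *false* if it carries neither $\alpha_\chi$ nor $\beta_\chi$, and to *live* otherwise. At that event $\widehat\chi$ is, respectively, true, false, or equivalent to $\chi^\circ$.

A *setting* for $\psi$ gives one of these three values to $\psi$, to its ancestors, and to the siblings of all these nodes. A *scenario* for $\psi$ consists of a finite sequence of *marked events*, each with a date and a setting, together with a default setting. The first marked event has date $0$. A timed word *conforms* to the scenario if it starts with that event, contains the marked events as a subsequence, and uses the default setting at all other events.

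A non-empty set $X$ of marked events with distinct dates is *forced at $\psi$* by the scenario if:

- **(F1)** a conforming word satisfies $\widehat\varphi$ if and only if $\psi^\circ$ holds at all events of $X$;
- **(F2)** no marked date exceeds a date of $X$ by a positive rational.

We identify the events of $X$ with their dates. By (F2), their pairwise differences are irrational. New dates are *generic* if their differences with one another and with all dates marked so far are irrational. This excludes only countably many values for each new date.

**Lemma 11.** *Consider a step of scale $s$ from $\psi$ to $\chi$. Let $X$ be forced at $\psi$, strictly $s$-separated and of diameter less than $c$.*

- *(a) If the step is existential or $s=0$, some translate of $X$ can be forced at $\chi$.*
- *(b) Suppose that the step is universal and $s>0$. Let $u_0=0$ if the operator of $\psi$ is $U_I$, and $u_0=a$ otherwise. Then every non-empty finite generic set $X'\subseteq X+u_0+(0,s)$ can be forced at $\chi$.*

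*Proof.* We extend the scenario by marking new events and giving values to the arguments of $\psi$. The new events take the old default values on the nodes that were already set. Words conforming to the new scenario thus conform to the old one. For (F1), it is then enough to show that $\psi^\circ$ holds on $X$ exactly when $\chi^\circ$ holds on the new set $X'$. Note that $X$ is a singleton if $s=c$.

Assume first that $I\ne[0,0]$. Whenever we pick $u\in I$ below, we take $u=a$ if $I$ is singular. Otherwise we pick $u$ so that $X+u$ is generic.

*Case 1: $\chi$ is the argument of $\Diamond_I$ or the right argument of $U_I$.* We mark $X'=X+u$ for some $u\in I$, and set $\chi$ to live on $X'$ and to false elsewhere.

If $s=d$, the left argument, if any, is set to true everywhere. The set $X$ is strictly $|I|$-separated or is a singleton. So, for $x\in X$, the only event of $X'$ in $x+I$ is $x+u$.

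Otherwise $s=a<d$. We then pick $u>a$ smaller than all gaps of $X$, and set the left argument to false on $X'$ and to true elsewhere. The first event of $X'$ after $x$ is $x+u$, and no later event can be a witness for $x$.

In both situations, $\psi^\circ$ holds at $x$ exactly when $\chi^\circ$ holds at $x+u$.

*Case 2: $\chi$ is the left argument of $\tilde U_I$.* The gaps of $X$ exceed $a$, so we can pick a positive $u\in I$ smaller than all of them. We mark $X+u$, and then a generic translate $X'=X+v$ with $0<v<u$. The right argument is set to false on $X+u$ and to true elsewhere. We set $\chi$ to live on $X'$ and to false elsewhere.

From $x$ on, the right argument first fails at $x+u$. The only event of $X'$ between $x$ and $x+u$ is $x+v$. So $\psi^\circ$ holds at $x$ exactly when $\chi^\circ$ holds at $x+v$.

*Case 3: $\chi$ is the argument of $\Box_I$ or the right argument of $\tilde U_I$.* We mark the given set $X'$, or $X'=X+a$ if $I$ is singular. The left argument, if any, is set to false everywhere. We set $\chi$ to live on $X'$ and to true elsewhere. The equivalence follows from $X'\subseteq X+I$.

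*Case 4: $\chi$ is the left argument of $U_I$.* We mark the given set $X'$. We then mark $X+u$, for a $u\in I$ large enough that $X'\subseteq X+(0,u)$. The right argument is set to true on $X+u$ and to false elsewhere. We set $\chi$ to live on $X'$ and to true elsewhere.

The set $X$ is strictly $\sup I$-separated or is a singleton, so the only possible witness for $x$ is $x+u$. It is a witness exactly when $\chi^\circ$ holds on $X'\cap(x,x+u)$.

In all four cases (F2) is preserved. Either $X'=X+a$ and these are the only new dates, or every point of $X'$ has an irrational difference with every other marked date.

Finally, let $I=[0,0]$. We take $X'=X$, with the same values as above. In Cases 2 and 4, the role of $x+u$ is played by a new marked event placed just after $x$, with the same date. The equivalences hold as before, and no new date is marked. ∎

**Lemma 12.** *Let $\psi$ be a subformula with $k$ steps above it, and let $0<\varepsilon\le L\le c$. Some scenario forces at $\psi$ a strictly $\varepsilon$-separated set of diameter less than $L$ with at least $\Gamma_\psi(\varepsilon,L)/4^k$ elements.*

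*Proof.* We proceed from the root down. At the root, we mark one event at date $0$ and set $\varphi$ to live. To pass from a Boolean node to an argument, we keep the same set and make this argument live everywhere. Its sibling is set to true for $\wedge$ and to false for $\vee$.

Now consider a step of scale $s$ from $\psi$ to $\chi$. Let $X$ be given by the induction hypothesis for $\psi$, with $\varepsilon'=\max(\varepsilon,s)$ and $L'=\max(L,s)$. Lemma 11 applies to $X$. If $s\ge L$, then $\varepsilon'=L'$ and $X$ is a singleton. So $X$ has diameter less than $L$ in all cases.

If the step is existential or $s=0$, we conclude by Lemma 11(a) and (1). Otherwise, let $r$ be as in (2). It suffices to find a set $X'$ as in Lemma 11(b), with the required separation and diameter, such that $|X'|\ge r|X|/4$.

If $r\le2$, take one generic point just after each point of $X+u_0$. The strict inequalities on separation and diameter persist.

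If $r>2$, let $\lambda=\min(s,L)/2$. Then $\varepsilon<\lambda$ and $r=2\lambda/\varepsilon$. In each interval $x+u_0+(0,\lambda)$ with $x\in X$, place $\lceil\lambda/\varepsilon\rceil\ge r/2$ generic points with gaps greater than $\varepsilon$. Points of different intervals are more than $s-\lambda>\varepsilon$ apart. All these points lie in a range of length less than $L+\lambda<2L$. We let $X'$ consist of those in the more populated half of this range. ∎

**One clock per forced date.**

**Proposition 13.** *Let $\psi$ be a modality with $d<a$. Let $X$ be forced at $\psi$, strictly $d$-separated and of diameter less than $a$. Then every TA accepting $[\![\widehat\varphi]\!]$ has at least $|X|$ clocks.*

*Proof.* Since $d<a\le c$, we have $d=|I|$. Suppose that a TA with fewer than $|X|$ clocks accepts $[\![\widehat\varphi]\!]$. Let $q\ge1$ be an integer such that its constants lie in $\frac1q\mathbb Z$, and let $t^*=\max X$.

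After the marked events, append events at dates $z,z+1,z+2,\dots$, for a large generic $z$. The set $D$ of all dates used so far is finite modulo $1$. We can therefore choose $\delta\in(0,1)$ such that:

- (i) the diameter of $X$ is less than $a-\delta$, and its gaps exceed $d+2\delta$;
- (ii) if $x\in X$, $e\in D$ and $e-x$ is irrational, then $e-x$ is at distance more than $2\delta$ from $\frac1q\mathbb Z$.

Next we insert *probe* events at the dates $X+u$. The number $u$, a second number $u'$ and the values of the arguments of $\psi$ are chosen as follows, with $u,u'\in[a-\delta,a+\delta]$.

- For $U_I$ and $\Diamond_I$, take $u\in I$ and $u'\notin I$. The left argument, if any, is true everywhere. The right argument is true on the probes and false elsewhere.
- For $\tilde U_I$ and $\Box_I$, take $u\notin I$ and $u'\in I$. The left argument, if any, is false everywhere. The right argument is false on the probes and true elsewhere.

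Unmarked events carry the default setting, and all remaining propositions are false. Call the resulting word $\theta$. For $x\in X$, let $\theta_x$ be obtained from $\theta$ by moving the probe at $x+u$ to $x+u'$. All these words conform to the scenario.

By (i), the dates $x+u$ and $x+u'$ are later than $t^*$, and they lie in no window $x'+I$ with $x'\in X\setminus\{x\}$. So $\psi^\circ$ holds on all of $X$ in $\theta$, and fails at $x$ in $\theta_x$. By (F1), $\theta\models\widehat\varphi$ and $\theta_x\not\models\widehat\varphi$.

Fix an accepting run on $\theta$. Let $R\subseteq D$ be the set of dates at which the clocks were last reset, once all events of date at most $t^*$ have been read. A clock that was never reset contributes $0$. We have $|R|<|X|$, and the points of $X$ have pairwise irrational differences. Hence some $x\in X$ has an irrational difference with every element of $R$. By (F2) and the choice of $z$, it also has an irrational difference with every date of $D$ later than $t^*$.

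Let $e$ be an element of $R$, or the date of an event after $t^*$ other than the probe of $x$. By (ii), $e-x-a$ is at distance more than $\delta$ from $\frac1q\mathbb Z$. For another probe $e=x'+u$, this follows by applying (ii) to $x'-x$. Therefore $e-(x+u)$ and $e-(x+u')$ lie strictly between the same two consecutive elements of $\frac1q\mathbb Z$.

In particular, moving the probe does not change the order of the events. Every constraint tested after $t^*$ compares a constant with the difference of two dates, each of which is in $R$ or is the date of an event after $t^*$. No such comparison changes. The same transitions thus form an accepting run on $\theta_x$, a contradiction. ∎

*Proof of Theorem 4(2).* If $K(\varphi)=1$ there is nothing to prove, since $h\ge1$. Otherwise, let $\psi$ be a modality of cost $K(\varphi)$, so that $d<a$.

If $d>0$, apply Lemma 12 with $\varepsilon=d$ and $L=a$, and then Proposition 13.

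If $d=0$, do the same for every $\varepsilon\in(0,a]$. The number of clocks is then at least $\Gamma_\psi(\varepsilon,a)/4^h$. As $\varepsilon$ tends to $0$, this tends to $K(\varphi)/4^h$, whether $K(\varphi)$ is finite or not. ∎

## 6 Model-checking and satisfiability with sparse MTL

**Maximality.** Call a set of MTL formulas *stable* if it is closed under replacing a subformula $\chi$ by $\chi\wedge p$ or by $\chi\vee p$, for any proposition $p$. MITL is stable, and so is the set of existentially punctual formulas.

**Corollary 14.** *The sparse formulas form the largest stable set of MTL formulas whose members are all accepted by TAs.*

*Proof.* These replacements do not change $K$, so the set of sparse formulas is stable. Its members are accepted by TAs by Theorem 4(1); formulas without modalities count as sparse and are trivially accepted. A stable set that contains a non-sparse $\varphi$ also contains $\widehat\varphi$, which no TA accepts. ∎

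**Algorithms.**

**Corollary 15.** *With constants written in binary, the following problems are in ExpSpace:*

- *deciding whether a sparse formula is satisfiable;*
- *deciding whether $L(\mathcal B)\subseteq[\![\varphi]\!]$, for a TA $\mathcal B$ with guards $x\bowtie k$ and a formula $\varphi$ whose negation has a sparse negative normal form.*

*Proof.* By Proposition 2, the automaton of Theorem 4 has at most $1+8n\,6^hc$ clocks, which is exponential in the size of the formula. A location records the status of the slots and a few counters. So a state of its region graph [AD94], or of the region graph of its product with $\mathcal B$, fits in exponential space. Successors can be guessed and checked in the same space. It remains to search nondeterministically, on the fly, for a reachable accepting cycle. ∎

**Expressiveness.** Call a formula *weakly flat* if no punctual modality occurs in the argument of an unbounded $\Box_I$ or in the right argument of an unbounded $\tilde U_I$. In our syntax, this class contains MITL, one-sided MTL, the existentially punctual formulas and flat MTL.

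**Proposition 16.** *The sparse formula $\eta=\Box\Diamond\Diamond_{[1,1]}\top$ is not equivalent to any weakly flat formula.*

*Proof.* Let $\theta$ have all its letters empty and dates $\tau_i=i/2$. Let $\theta_k$ agree with $\theta$ up to position $k$, and continue with empty letters and delays $\sqrt2/4$. Then $\theta\models\eta$, and $\theta_k\not\models\eta$ for all $k$.

In these words, every window $\tau_i+I$ with $I$ not punctual contains an event at a position $j\ge i$. By induction, a formula without punctual modalities has the same truth value at all positions of all these words.

We show by induction that a weakly flat formula that holds at $i$ in $\theta$ also holds at $i$ in $\theta_k$ for all large $k$. This is clear for literals and Boolean connectives. The truth of $U_I$, $\Diamond_I$, or a bounded $\tilde U_I$ or $\Box_I$ follows from finitely many dates and from the truth of the arguments at finitely many positions. So the induction hypothesis applies.

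For an unbounded $\tilde U_I$ or $\Box_I$, the right or only argument has a constant value. If this value is true, the formula holds everywhere. If it is false, the formula can hold at $i$ only because a left argument holds at some position of $[i,j)$, where $j\ge i$ is the first position with date in $\tau_i+I$. This persists for large $k$.

A weakly flat formula satisfied by $\theta$ is therefore satisfied by some $\theta_k$, and is not equivalent to $\eta$. ∎
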